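# Linear Generation of Strict Second-Order Subdifferentials and the Symmetry of Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a prox-regular function on $\mathbb R^n$, the modulus of convexity can be read from the strict second-order subdifferential, which is a nonlinear mapping, or from the Hessian bundle, which is a family of generalized linear mappings. We ask whether the first object is itself such a family, in the sense that its graph is a union of $n$-dimensional subspaces. For the indicator of a closed convex cone, at the origin and for the zero subgradient, this is shown to hold if and only if the cone, taken in its span and modulo its lineality space, is symmetric: homogeneous, and self-dual for some inner product. For a symmetric cone the graph is swept out by the Nesterov–Todd scalings and their limits, and each primal-dual interior pair lies on exactly one such subspace. For any other pointed cone with interior, almost no interior pair lies on one. The criterion extends to polyhedral convex functions and to $\mathcal C^2$-cone reducible sets. For every prox-regular function, the lowest curvature in each direction is nonetheless attained in the Hessian bundle, as Rockafellar conjectured.

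**Keywords:** *second-order variational analysis, strict second-order subdifferentials, Hessian bundles, prox-regularity, symmetric cones, Nesterov–Todd scaling, cone reducibility.*

## 1 Introduction

Second derivatives of a nonsmooth function can be built from secants of its subgradient graph or from tangent spaces to that graph. Rockafellar [13] developed both constructions and showed that, under prox-regularity, they yield the same modulus of convexity. This suggests that the secant construction might be a family of linear mappings too, only a larger one. Here we show that for convex cones this happens exactly in the class for which interior-point methods have self-scaled barriers.

Let $f$ be closed and proper on $\mathbb R^n$, with limiting subgradient mapping $\partial f$. It is *prox-regular* at $\bar x$ for $\bar v\in\partial f(\bar x)$ if there are $s\in\mathbb R$ and $\varepsilon>0$ such that
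$$f(x')\ge f(x)+v\cdot(x'-x)+\tfrac s2|x'-x|^2$$
whenever $x,x'$ are within $\varepsilon$ of $\bar x$, $v\in\partial f(x)$ is within $\varepsilon$ of $\bar v$, and $f(x)<f(\bar x)+\varepsilon$. The supremum of such $s$ is the *modulus of convexity* $\operatorname{cnv}f(\bar x|\bar v)$. Convergence $(x,v)\to(\bar x,\bar v)$ in $\operatorname{gph}\partial f$ is called *$f$-attentive* when also $f(x)\to f(\bar x)$.

The *strict second-order subdifferential* $\partial^2_*f(\bar x|\bar v)$ is the mapping whose graph is the closed cone of all limits
$$(\xi,\psi)=\lim_{\nu\to\infty}\frac{(x'^\nu,v'^\nu)-(x^\nu,v^\nu)}{\tau^\nu},\qquad \tau^\nu\searrow0,\tag{1.1}$$
in which both pairs tend $f$-attentively to $(\bar x,\bar v)$ in $\operatorname{gph}\partial f$. The *strict second subderivative* $d^2_*f(\bar x|\bar v)(\xi)$ is the lower limit of
$$\Delta^2_\tau f(x|v)(\xi')=\big[f(x+\tau\xi')-f(x)-\tau v\cdot\xi'\big]\big/\tfrac12\tau^2$$
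as $\tau\searrow0$, $\xi'\to\xi$ and $(x,v)\to(\bar x,\bar v)$ $f$-attentively.

A mapping $L:\mathbb R^n\rightrightarrows\mathbb R^n$ is *generalized linear* if its graph is a subspace. It is *self-adjoint* if that subspace has dimension $n$ and the form
$$\omega\big((\xi,\psi),(\xi',\psi')\big)=\xi\cdot\psi'-\xi'\cdot\psi\tag{1.2}$$
vanishes on it. Equivalently, $L=\partial q$ for a *generalized quadratic form* $q$, the sum of a quadratic form and the indicator of a subspace.

Consider the pairs $(x,v)$ at which $\frac12\Delta^2_\tau f(x|v)$ epi-converges to such a form as $\tau\searrow0$. The *quadratic bundle* $\operatorname{quad}f(\bar x|\bar v)$ consists of the epi-limits of these forms as $(x,v)\to(\bar x,\bar v)$ $f$-attentively. Their subgradient mappings make up the *Hessian bundle* $\nabla^2_*f(\bar x|\bar v)$. Under prox-regularity both bundles are nonempty and compact, and
$$\begin{aligned}\operatorname{cnv}f(\bar x|\bar v)&=\inf\{d^2_*f(\bar x|\bar v)(\xi)\mid |\xi|=1\}\\&=\inf\{\psi\cdot\xi\mid \psi\in\partial^2_*f(\bar x|\bar v)(\xi),\ |\xi|=1\}\\&=\min\{2q(\xi)\mid q\in\operatorname{quad}f(\bar x|\bar v),\ |\xi|=1\}.\end{aligned}\tag{1.3}$$
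These are Theorems 2.2, 3.6 and 4.5 of [13], the last being a reformulation of a result of Gfrerer [5].

**Definition 1.1** (linear members and linear generation). *Let $f$ be prox-regular at $\bar x$ for $\bar v$, and let $H=\partial^2_*f(\bar x|\bar v)$. A linear member of $H$ is a generalized linear mapping whose graph has dimension $n$ and lies in $\operatorname{gph}H$. A family of members generates $H$ if the union of their graphs is $\operatorname{gph}H$. If there is such a family, $H$ is linearly generated.*

Members are not required to be self-adjoint. The dimension $n$ is the largest possible, since for $s<\operatorname{cnv}f(\bar x|\bar v)$ the graph of $H$ meets that of $sI$ only at the origin. Linear generation is automatic when $n=1$, because $\operatorname{gph}H$ is a union of lines. When it holds, nonsingularity tests on $H$ become tests on linear mappings.

For a closed convex cone $K$ with indicator $\delta_K$, let
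$$H_K=\partial^2_*\delta_K(0|0),\qquad K^+=\{s\mid s\cdot x\ge0\text{ for all }x\in K\}.$$
Let $\Pi_K$ be the projection onto $K$, and $\operatorname{Aut}K$ the group of nonsingular matrices mapping $K$ onto itself. A cone that is pointed and solid (has interior points) is *homogeneous* if $\operatorname{Aut}K$ is transitive on $\operatorname{int}K$. It is *symmetric* if it is also self-dual for some inner product, not necessarily the canonical one.

We call a general $K$ *essentially symmetric* if its pointed part $K\cap(K\cap -K)^\perp$ is $\{0\}$ or is symmetric in its own span. This property is preserved by linear isomorphisms and by passage to $K^+$.

**Theorem 1.2** (linear generation characterizes symmetric cones). *For a closed convex cone $K\subset\mathbb R^n$, the following are equivalent:*

(a) *$H_K$ is linearly generated.*

(b) *$H_K$ is generated by its self-adjoint members.*

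(c) *There is a set $\mathcal M$ of $n\times n$ matrices such that*
$$\operatorname{cl}\{\Pi_K(z+h)-\Pi_K(z)\mid z\in\mathbb R^n\}=\{Mh\mid M\in\mathcal M\}\quad\text{for every }h.\tag{1.4}$$

(d) *$K$ is essentially symmetric.*

Property (c) is a mean value theorem with equality in place of inclusion. For the nonnegative orthant it holds with the diagonal matrices having entries in $[0,1]$. The left side of (1.4) is Thibault's derivative [15] of $\Pi_K$ at the origin. For a Lipschitz mapping, Clarke's generalized Jacobian produces the convex hulls of the values of that derivative, and the values themselves can be smaller; see Klatte and Kummer [9]. Our question is whether any set of matrices produces them exactly.

The closest work on the variational side concerns strict proto-differentiability, where a single subspace fills the graph; see Hang and Sarabi [8] and Gfrerer [6]. On the conic side, Nesterov and Todd [12] showed that a self-scaled barrier provides, for each $x\in\operatorname{int}K$ and $s\in\operatorname{int}K^+$, a positive-definite matrix taking $x$ to $s$ and $K$ onto $K^+$. Güler [7] connected the cones having such barriers with the symmetric cones. In our results no barrier, group action or self-duality is given in advance. The scalings are recovered from secants of the normal cone mapping.

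Section 2 treats general prox-regular functions. Sections 3 and 4 prove the two directions of Theorem 1.2, each in a sharper form. Section 5 passes to polyhedral functions and curved constraints. We do not characterize linear generation for arbitrary prox-regular functions. Our counterexamples begin in dimension 3, and we do not know whether there are any in dimension 2.

## 2 Members coming from the Hessian bundle

Some linear members are always present, and they account for the lowest value of $\psi\cdot\xi$ in each direction $\xi$. Formula (2.1) below is Conjecture 4.6 of [13], with the factor 2 that the normalization of $q$ requires. The proof adapts the penalty argument in [13, Theorem 5.1].

**Proposition 2.1** (lowest values are attained in the bundle). *Let $f$ be prox-regular at $\bar x$ for $\bar v$. Every $L\in\nabla^2_*f(\bar x|\bar v)$ is a linear member of $\partial^2_*f(\bar x|\bar v)$, and for every $\xi$,*
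$$d^2_*f(\bar x|\bar v)(\xi)=\inf\{\psi\cdot\xi\mid\psi\in\partial^2_*f(\bar x|\bar v)(\xi)\}=\min\{2q(\xi)\mid q\in\operatorname{quad}f(\bar x|\bar v)\}.\tag{2.1}$$

**Proof.** By [13, Theorem 4.2 and Proposition 4.3], $\operatorname{gph}L$ is a limit of tangent spaces to an $f$-attentive localization of $\operatorname{gph}\partial f$, at points tending to $(\bar x,\bar v)$. Function values are continuous on that localization [13, (1.11)]. A diagonal choice of secants therefore expresses each element of $\operatorname{gph}L$ as in (1.1).

Call the three quantities in (2.1) $h_1,h_2,h_3$. The minimum defining $h_3$ is attained because the bundle is compact and $q(\xi)$ is lower semicontinuous in $(q,\xi)$. We have $h_2\le h_3$, since $\psi\cdot\xi=2q(\xi)$ for $\psi\in\partial q(\xi)$. We have $h_1\le h_3$ by a diagonal choice in the two epi-limits that define $q$. All three vanish at $\xi=0$, so by homogeneity it remains to prove the reverse inequalities for $|\xi|=1$.

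Fix a real $s<h_3(\xi)$ and let $\Pi$ be the projection onto $\xi^\perp$. There is $\rho>0$ such that
$$2q(\eta)+\rho|\Pi\eta|^2\ge s\quad\text{for all }q\in\operatorname{quad}f(\bar x|\bar v),\ |\eta|=1.\tag{2.2}$$
Otherwise we could find $\rho^\nu\to\infty$, $q^\nu\to q$ and unit vectors $\eta^\nu\to\eta$ violating this. The values $q^\nu(\eta^\nu)$ are bounded below by (1.3), so $\Pi\eta=0$ and $\eta=\pm\xi$. Then $2q(\xi)\le s$, contrary to the choice of $s$.

Let $g(x)=f(x)+\frac\rho2|\Pi(x-\bar x)|^2$. Its quadratic bundle consists of the forms $q+\frac\rho2|\Pi\cdot|^2$, so (2.2) and the last formula in (1.3) give $\operatorname{cnv}g(\bar x|\bar v)\ge s$. Since $\Pi\xi=0$, the values of $d^2_*g$ and $\partial^2_*g$ at $\xi$ agree with those for $f$. The first two formulas in (1.3) now yield $h_1(\xi)\ge s$ and $h_2(\xi)\ge s$. □

Every function in the rest of the paper is locally a convex function composed with a $\mathcal C^2$ diffeomorphism, plus a $\mathcal C^2$ function. Such functions are prox-regular, and convergence in their subgradient graphs is automatically attentive [14, 13.32].

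**Proposition 2.2** (transformation rules). *For functions $f,g$ of this kind, consider the following relations, each with its mapping $\Phi$:*

(a) *$f=g+f_0$ with $f_0\in\mathcal C^2$, and $\Phi(x,v)=(x,v-\nabla f_0(x))$;*

(b) *$f=g\circ F$ with $F$ a local $\mathcal C^2$ diffeomorphism, and $\Phi(x,v)=(F(x),\nabla F(x)^{-\top}v)$;*

(c) *$f$ and $g$ are conjugate convex functions, and $\Phi(x,v)=(v,x)$.*

*In each case, linear generation holds for $f$ at $(\bar x,\bar v)$ if and only if it holds for $g$ at $\Phi(\bar x,\bar v)$. The same is true of generation by self-adjoint members.*

**Proof.** The mapping $\Phi$ is a local $\mathcal C^1$ diffeomorphism carrying $\operatorname{gph}\partial f$ onto $\operatorname{gph}\partial g$. By strict differentiability of $\Phi$ and its inverse, $\nabla\Phi(\bar x,\bar v)$ carries one cone of limits (1.1) onto the other.

In (a) and (b) this derivative has the form $(\xi,\psi)\mapsto(T\xi,T^{-\top}(\psi-S\xi))$ with $S$ symmetric, which preserves $\omega$. In (c) it reverses the sign of $\omega$. □

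In particular, for a nonsingular matrix $T$,
$$(\xi,\psi)\mapsto(T\xi,T^{-\top}\psi)\ \text{ carries }\operatorname{gph}H_K\text{ onto }\operatorname{gph}H_{TK}.\tag{2.3}$$
A matrix $A$ that is a member of $H_K$ becomes the member $T^{-\top}AT^{-1}$ of $H_{TK}$.

## 3 Members forcing the symmetry of a cone

Call $(x,s)$ a *complementary pair* if $x\in K$, $s\in K^+$ and $x\cdot s=0$. The graph of the normal cone mapping $N_K=\partial\delta_K$ consists of the corresponding points $(x,-s)$. Because that graph is a cone, (1.1) reduces to
$$\operatorname{gph}H_K=\operatorname{cl}\{(x'-x,\ s-s')\mid (x,s),\,(x',s')\text{ complementary pairs}\}.\tag{3.1}$$
For the rest of this section, $K$ is pointed and solid, and hence so is $K^+$.

**Proposition 3.1** (values at interior vectors). *Every $(\xi,\psi)\in\operatorname{gph}H_K$ has $\xi\cdot\psi\ge0$, and*
$$H_K(\xi)=K^+\ \text{ for }\xi\in\operatorname{int}K,\qquad H_K^{-1}(\psi)=K\ \text{ for }\psi\in\operatorname{int}K^+.\tag{3.2}$$

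**Proof.** In (3.1) we have $(x'-x)\cdot(s-s')=x'\cdot s+x\cdot s'\ge0$. Taking $x=0$ and $s'=0$ shows that $K\times K^+\subset\operatorname{gph}H_K$.

If $x'-x\in\operatorname{int}K$, then $x'\in\operatorname{int}K$, which forces $s'=0$ and $s-s'\in K^+$. Passing to limits proves the first equation in (3.2). Similarly, $s-s'\in\operatorname{int}K^+$ forces $x=0$, which gives the second. □

The *scalings* of $K$ are the elements of the possibly empty set
$$\mathcal W(K)=\{W\mid W\text{ is a symmetric positive-definite matrix with }WK=K^+\}.$$

**Proposition 3.2** (members that are nonsingular matrices).

(a) *A linear member of $H_K$ whose graph meets $\operatorname{int}K\times\operatorname{int}K^+$ is a nonsingular matrix.*

(b) *A nonsingular matrix $A$ that is a member of $H_K$ satisfies*
$$AK=K^+,\qquad \xi\cdot A\xi\ge0\ \text{ for all }\xi\in\mathbb R^n.\tag{3.3}$$

(c) *A symmetric nonsingular matrix is a member of $H_K$ if and only if it is a scaling.*

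**Proof.** (a) Let $(\xi_0,\psi_0)$ be an interior pair in the graph of the member $L$. If $\psi\in L(0)$, then $\psi_0+t\psi\in H_K(\xi_0)=K^+$ for every real $t$, so $\psi=0$ by pointedness. In the same way $L^{-1}(0)=\{0\}$. As $\operatorname{gph}L$ has dimension $n$, the claim follows.

(b) By (3.2), $A(\operatorname{int}K)\subset K^+$ and $A^{-1}(\operatorname{int}K^+)\subset K$. Taking closures gives $AK=K^+$. The inequality comes from Proposition 3.1.

(c) Necessity follows from (b). For a scaling $W$, rule (2.3) with $T=W^{1/2}$ reduces us to $W=I$ and $K=K^+$. Moreau's decomposition writes any $\eta$ as $\eta_+-\eta_-$ with $\eta_\pm\in K$ orthogonal. The pairs $(x',s')=(\eta_+,\eta_-)$ and $(x,s)=(\eta_-,\eta_+)$ then produce $(\eta,\eta)$ in (3.1). □

A homogeneous cone can be linearly isomorphic to its dual without being symmetric. An example is $K_1\times K_1^+$ with $K_1$ homogeneous but not symmetric. Since members need not be self-adjoint, we have to show that the inequality in (3.3) excludes this.

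We use Mostow's theorem [11]: *a real algebraic group of matrices that is reductive, meaning that its unipotent radical is trivial, is closed under taking adjoints for some inner product.* The passage from reductivity to self-duality is classical in the theory of homogeneous cones, cf. Vinberg [16]. The point here is that (3.3) implies reductivity.

**Proposition 3.3** (monotone isomorphisms onto the dual). *If a nonsingular matrix $A$ satisfies (3.3), then*
$$x\cdot Ax>0\quad\text{for all nonzero }x\in K.\tag{3.4}$$
*If in addition $K$ is homogeneous, then $K$ is symmetric.*

**Proof.** Taking duals in $AK=K^+$ gives $A^\top K=K^+$. For nonzero $x\in K$, both $Ax$ and $A^\top x$ are thus nonzero elements of the pointed cone $K^+$, so $(A+A^\top)x\ne0$. Since $A+A^\top$ is positive-semidefinite, (3.4) follows.

Now let $K$ be homogeneous. Let $G=\operatorname{Aut}K$, with identity component $G^0$ and Lie algebra $\mathfrak g$. The $G^0$-orbits in $\operatorname{int}K$ are open, so by connectedness there is only one. Moreover $\operatorname{Aut}K^+=G^\top=AGA^{-1}$, whence $\mathfrak g^\top=A\mathfrak gA^{-1}$.

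The normalizer $\widetilde G=\{g\mid g\mathfrak gg^{-1}=\mathfrak g\}$ is a real algebraic group containing $G$. For $g\in\widetilde G$, the set $g(\operatorname{int}K)$ is again a $G^0$-orbit. If $g$ is near $I$, this orbit meets $\operatorname{int}K$ and so equals it, which puts $g$ in $G$. Hence $\widetilde G$ also has Lie algebra $\mathfrak g$.

Let $\mathfrak n\subset\mathfrak g$ be the Lie algebra of the unipotent radical of $\widetilde G$. That radical is preserved by the automorphism $g\mapsto A^{-1}g^{-\top}A$ of $\widetilde G$, so
$$A^{-1}X^\top A\in\mathfrak n\quad\text{for all }X\in\mathfrak n.\tag{3.5}$$

Suppose $\mathfrak n\ne\{0\}$. Put $U_0=\mathbb R^n$ and $U_{i+1}=\operatorname{span}(\mathfrak nU_i)$. These subspaces decrease to $\{0\}$ by Engel's theorem. If $x\in K\cap U_i$ and $X\in\mathfrak n$ have $Xx\neq0$, let $m\ge1$ be the largest exponent with $X^mx\ne0$. Then
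$$0\ne X^mx=\lim_{t\to\infty}m!\,t^{-m}e^{tX}x\in K\cap U_{i+1}.\tag{3.6}$$
Because $K$ spans $\mathbb R^n$, this applies to some $x$ and $X$ with $i=0$. The largest $i$ with $K\cap U_i\neq\{0\}$ is therefore at least 1.

Take a nonzero $x$ in that intersection. By (3.6) and maximality, $\mathfrak nx=\{0\}$. Since $x\in U_1$, we can also write $x=\sum_kX_ky_k$ with $X_k\in\mathfrak n$. Then (3.5) gives
$$x\cdot Ax=\sum_k y_k\cdot A\,(A^{-1}X_k^\top A)\,x=0,$$
contradicting (3.4). Thus $\widetilde G$ is reductive.

Choose an inner product $\langle\cdot,\cdot\rangle$ as in Mostow's theorem, and let $K^\#$ be the dual of $K$ with respect to it. This is a linear image of $K^+=AK$, so it is homogeneous. Its automorphisms are the adjoints of those of $K$, so the identity component of $\operatorname{Aut}K^\#$ is $G^0$. Thus $\operatorname{int}K$ and $\operatorname{int}K^\#$ are both $G^0$-orbits.

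These two orbits meet. Otherwise separation would give $y\ne0$ with $\langle y,\cdot\rangle\ge0$ on $K$ and $\langle y,\cdot\rangle\le0$ on $K^\#$, so that $y\in K^\#$ and $\langle y,y\rangle\le0$. Hence $K=K^\#$. □

**Theorem 3.4** (scarcity of members without symmetry). *Let $K$ be pointed and solid but not symmetric, and let $\xi\in\operatorname{int}K$. Then for almost every $\psi\in H_K(\xi)=K^+$, no linear member of $H_K$ has $(\xi,\psi)$ in its graph.*

**Proof.** The set of $\psi$ for which there is such a member is closed, by compactness of the space of $n$-dimensional subspaces. Suppose it has positive measure. Then so does its intersection $\Psi$ with $\operatorname{int}K^+$. By Proposition 3.2, each $\psi\in\Psi$ equals $A\xi$ for some nonsingular $A$ satisfying (3.3).

Fix one such matrix $A_0$. For any other, $A_0^{-1}A\in\operatorname{Aut}K$, so the orbit $O=(\operatorname{Aut}K)\xi$ contains $A_0^{-1}\Psi$. The mapping $g\mapsto g\xi$ on $\operatorname{Aut}K$ has constant rank, which must be $n$ by Sard's theorem. Hence $O$ is open.

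For $y\in\operatorname{int}K$ and $\lambda>1$, let
$$B_\lambda(y)=\{z\mid \lambda y-z\in K,\ \lambda z-y\in K\}.$$
These are compact neighborhoods of $y$ that shrink to $\{y\}$ as $\lambda\searrow1$. Choose $\lambda$ with $B_\lambda(\xi)\subset O$. Applying automorphisms, we get $B_\lambda(z)\subset O$ for every $z\in O$.

If $y\in\operatorname{int}K$ is in the closure of $O$, some $z\in O$ lies in $B_\lambda(y)$, and then $y\in B_\lambda(z)\subset O$. So $O$ is also closed in $\operatorname{int}K$, and $K$ is homogeneous. Proposition 3.3, applied to $A_0$, makes $K$ symmetric, contrary to assumption. □

## 4 Members coming from Nesterov–Todd scalings

We recall the facts about Jordan algebras that will be needed, all from [4, Chapters II–IV]. A symmetric cone $K$ is the cone of squares of a Euclidean Jordan algebra, with product $x\circ y$, unit $e$ and rank $r$. By (2.3) we may use coordinates in which $x\cdot y=\operatorname{tr}(x\circ y)$, and then $K=K^+$.

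Each $x$ has a spectral decomposition $\sum_{i=1}^r\lambda_ic_i$ into orthonormal idempotents summing to $e$. Functions of $x$ are defined through the eigenvalues $\lambda_i$, and $\det x=\prod\lambda_i$. The cone $K$ consists of the $x$ with all $\lambda_i\ge0$. On $\operatorname{int}K$, the function $-\log\det x$ is convex with gradient $-x^{-1}$.

The quadratic representation is $P(w)x=2w\circ(w\circ x)-w^2\circ x$. For $w,u\in\operatorname{int}K$ one has $P(w)\in\mathcal W(K)$ and
$$\begin{gathered}P(w^t)=P(w)^t,\qquad P(w)e=w^2,\qquad P(P(w)u)=P(w)P(u)P(w),\\ (P(w)u)^{-1}=P(w)^{-1}u^{-1},\qquad \det(P(w)x)=(\det w)^2\det x.\end{gathered}\tag{4.1}$$

The next proof combines two familiar devices: the approximation of complementary pairs by central pairs, and a secant identity for inversion that is associated with the geometric mean.

**Theorem 4.1** (formula for symmetric cones). *If $K$ is symmetric, then*
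$$\operatorname{gph}H_K=\operatorname{cl}\bigcup_{W\in\mathcal W(K)}\operatorname{gph}W.\tag{4.2}$$
*Consequently $H_K$ is generated by the graphical limits of scalings, all of which are self-adjoint.*

**Proof.** The inclusion $\supset$ is Proposition 3.2(c). For the other, we first show that for any $a,b\in\operatorname{int}K$ there is $w\in\operatorname{int}K$ with
$$a^{-1}-b^{-1}=P(w)(b-a).\tag{4.3}$$
Let $T=P(a^{-1/2})$ and $u=Tb$. By (4.1), $Ta=e$, $a^{-1}=Te$ and $b^{-1}=Tu^{-1}$. The spectral decomposition of $u$ gives $e-u^{-1}=P(u^{-1/2})(u-e)$. Hence
$$a^{-1}-b^{-1}=TP(u^{-1/2})T(b-a),$$
which is (4.3) with $w=Tu^{-1/2}$.

For a complementary pair $(x,s)$, put $z=x-s$. By uniqueness in Moreau's decomposition, $x$ and $s$ are the positive and negative spectral parts of $z$. For $\mu>0$ let
$$x_\mu=\tfrac12\big[(z^2+4\mu e)^{1/2}+z\big],\qquad s_\mu=\tfrac12\big[(z^2+4\mu e)^{1/2}-z\big].$$
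Then $x_\mu\in\operatorname{int}K$, $s_\mu=\mu x_\mu^{-1}$, and $(x_\mu,s_\mu)\to(x,s)$ as $\mu\searrow0$.

Do the same for a second complementary pair $(x',s')$. By (4.3),
$$s_\mu-s'_\mu=P(\sqrt\mu\,w_\mu)(x'_\mu-x_\mu)\quad\text{for some }w_\mu\in\operatorname{int}K.$$
Letting $\mu\searrow0$ and using (3.1), we obtain
$$\operatorname{gph}H_K\subset\operatorname{cl}\bigcup_{w\in\operatorname{int}K}\operatorname{gph}P(w),\tag{4.4}$$
which proves (4.2).

Finally, if $(\xi^\nu,W^\nu\xi^\nu)\to(\xi,\psi)$ with $W^\nu\in\mathcal W(K)$, a subsequence of the subspaces $\operatorname{gph}W^\nu$ converges. The limit is an $n$-dimensional subspace of $\operatorname{gph}H_K$ that contains $(\xi,\psi)$ and on which $\omega$ vanishes. □

**Theorem 4.2** (uniqueness of the member through an interior pair). *If $K$ is symmetric, each pair in $\operatorname{int}K\times\operatorname{int}K^+$ lies in the graph of exactly one linear member of $H_K$, and that member is a scaling. Hence every family of members that generates $H_K$ contains $\mathcal W(K)$.*

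**Proof.** We begin with an inequality:
$$\eta\cdot\psi\ \ge\ r\,|\det\eta\,\det\psi|^{1/r}\quad\text{for }(\eta,\psi)\in\operatorname{gph}H_K.\tag{4.5}$$
By (4.4) and continuity, it suffices to treat $\psi=P(w)\eta$. Then $\zeta=P(w^{1/2})\eta$ has $|\zeta|^2=\eta\cdot\psi$ and $(\det\zeta)^2=\det\eta\det\psi$. So (4.5) is the arithmetic-geometric mean inequality for the squared eigenvalues of $\zeta$.

Let $A$ be a nonsingular matrix that is a member of $H_K$. By (3.3), $AK=K$. Suppose first that $Ae=e$. Then $A$ maps the compact convex set $(K-e)\cap(e-K)$ onto itself and permutes its extreme points.

This set consists of the elements with all eigenvalues in $[-1,1]$. Its extreme points are those with all eigenvalues $\pm1$: these have the maximal norm $\sqrt r$, while any other element can be moved in both directions along an idempotent. For an extreme point $\eta$, (4.5) gives
$$\eta\cdot A\eta\ge r=|\eta|\,|A\eta|,$$
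so $A\eta=\eta$. The extreme points span $\mathbb R^n$, and therefore $A=I$.

For general $A$, the mapping $x\mapsto Ax-x^{-1}$ on $\operatorname{int}K$ is maximal monotone, being the sum of a monotone matrix and a convex subgradient mapping. By Minty's theorem [14, 12.12], for each $\varepsilon>0$ there is $x_\varepsilon\in\operatorname{int}K$ with
$$(A+\varepsilon I)x_\varepsilon=x_\varepsilon^{-1}.$$
Then $x_\varepsilon\cdot Ax_\varepsilon\le r$, so by (3.4) both $x_\varepsilon$ and $x_\varepsilon^{-1}$ stay bounded as $\varepsilon\searrow0$. A cluster point $x$ lies in $\operatorname{int}K$ and satisfies $Ax=x^{-1}$.

With $T=P(x^{1/2})$, the matrix $TAT$ is a member of $H_K$ by (2.3), and it fixes $e$. Hence $TAT=I$ and $A=P(x^{-1})$. Thus every nonsingular member has the form $P(w)$ with $w\in\operatorname{int}K$.

An interior pair $(\xi,\psi)$ lies on some member by Theorem 4.1, and all such members are nonsingular by Proposition 3.2(a). To prove uniqueness, use (2.3) to arrange that $\xi=e$. Then $P(w)\xi=\psi$ says that $w=\psi^{1/2}$. The last assertion follows because the graph of every scaling contains interior pairs. □

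**Proof of Theorem 1.2.** The linear isomorphism $(\xi,\psi)\mapsto(\xi+\psi,\xi)$ carries $\operatorname{gph}N_K$ onto $\operatorname{gph}\Pi_K$. By (3.1), it carries $\operatorname{gph}H_K$ onto the closure of the set of pairs $(h,\Pi_K(z+h)-\Pi_K(z))$. Since $\Pi_K$ is Lipschitz continuous, the section of this closure at $h$ is the left side of (1.4). The section at $h=0$ is $\{0\}$, so every $n$-dimensional subspace in the closure is the graph of a matrix. Therefore (a) is equivalent to (c).

When $K$ is pointed and solid, Theorem 3.4 gives (a)⇒(d), Theorem 4.1 gives (d)⇒(b), and (b)⇒(a) is trivial.

In general, let $R=K\cap-K$, $S=K-K$, $E=S\cap R^\perp$ and $m=\dim E$. The pointed part $K_0=K\cap E$ is solid in $E$. With $H_{K_0}$ computed in $E$, (3.1) gives the orthogonal decomposition
$$\operatorname{gph}H_K=(R\times S^\perp)\oplus\operatorname{gph}H_{K_0},\qquad \dim(R\times S^\perp)=n-m.$$
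An $n$-dimensional subspace of the left side projects onto a subspace of $\operatorname{gph}H_{K_0}$ of dimension at least $m$, hence exactly $m$. The members of $H_K$ are therefore obtained by adding $R\times S^\perp$ to the graphs of the members of $H_{K_0}$. This correspondence preserves self-adjointness, so the theorem reduces to $K_0$. The case $m=0$ is immediate. □

For a symmetric cone, the proof shows that (1.4) holds with
$$\mathcal M=\operatorname{cl}\{(I+W)^{-1}\mid W\in\mathcal W(K)\}.$$
By Theorem 4.2, this is the smallest closed set that works. It can be compared with Clarke's generalized Jacobian of $\Pi_K$ at the origin, the convex hull of the limits of Jacobians there.

**Corollary 4.3** (exactness of Clarke's Jacobian). *For a pointed solid closed convex cone $K$, formula (1.4) holds with $\mathcal M$ equal to Clarke's generalized Jacobian of $\Pi_K$ at $0$ if and only if $K$ is generated by an orthonormal basis.*

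**Proof.** Sufficiency is checked coordinate by coordinate. For necessity, $K$ is symmetric by Theorem 1.2, and $\mathcal M$ contains $(I+W)^{-1}$ for every scaling $W$ by Theorem 4.2. It also contains $0$, since $\Pi_K$ vanishes on $-K^+$. By convexity it contains $\frac12(I+W)^{-1}$, which means that $I+2W$ is a member of $H_K$, hence a scaling. Replacing $W$ by $\varepsilon W$ and letting $\varepsilon\searrow0$, we find that $I$ is a member, so $K=K^+$.

If $x$ spans an extreme ray of $K$, so does $(I+2W)x=x+2Wx$, and therefore $x$ is an eigenvector of $W$. Take a basis $x_1,\dots,x_n$ of such vectors and the scaling $W$ that sends $\sum x_i$ to $\sum i\,x_i$. Then $Wx_i=i\,x_i$. Since $W$ is symmetric with distinct eigenvalues, the $x_i$ are orthogonal and there are no other extreme rays. □

Formula (4.2) also gives the exact Lipschitz constant of a linear complementarity problem. For the orthant this is the perturbation constant of Chen and Xiang [2]. For symmetric cones, a related uniform nonsingularity property was introduced by Chua and Yi [3] as a sufficient condition for unique solvability.

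**Corollary 4.4** (Lipschitz constants in complementarity). *Let $K$ be symmetric, $A$ any $n\times n$ matrix and $\kappa>0$. Then $(A+N_K)^{-1}$ is single-valued on all of $\mathbb R^n$ and Lipschitz continuous with constant $\kappa$ if and only if, for every $W\in\mathcal W(K)$, the matrix $A+W$ is nonsingular with $\|(A+W)^{-1}\|\le\kappa$.*

**Proof.** By (4.2), the matrix condition says that $|\xi|\le\kappa|A\xi+\psi|$ on $\operatorname{gph}H_K$. By (3.1), this is single-valuedness and $\kappa$-Lipschitz continuity of $(A+N_K)^{-1}$ on its domain.

That domain is the range of $\Gamma(z)=A\Pi_K(z)+z-\Pi_K(z)$. The same inequality gives
$$|z'-z|\le(1+\kappa+\kappa\|A\|)\,|\Gamma(z')-\Gamma(z)|.$$
The range is therefore closed, and it is open by invariance of domain, so it is $\mathbb R^n$. □

## 5 Application to polyhedral functions and reducible constraints

Say that a closed set $Q$ is *$\mathcal C^2$-cone reducible* at $\bar y\in Q$ if a local $\mathcal C^2$ diffeomorphism taking $\bar y$ to $0$ carries $Q$ locally onto a closed convex cone. That cone is then linearly isomorphic to the tangent cone $T_Q(\bar y)$. For convex $Q$ this agrees with the notion of Bonnans and Shapiro [1]; see [10, Lemma 2.8]. We write $\sigma_Q$ for the support function of $Q$.

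**Theorem 5.1** (critical cone test). *Suppose that, near $\bar x$,*
$$f(x)=f_0(x)+\sigma_Q(F(x)),$$
*where $Q\subset\mathbb R^m$ is closed and convex, $f_0$ and $F$ are $\mathcal C^2$, $F(\bar x)=0$, and $\nabla F(\bar x)$ has rank $m$. Let $\bar v=\nabla f_0(\bar x)+\nabla F(\bar x)^\top\bar y$ with $\bar y\in Q$, and assume that $Q$ is $\mathcal C^2$-cone reducible at $\bar y$. Then $\partial^2_*f(\bar x|\bar v)$ is linearly generated if and only if the critical cone*
$$C=\{\xi\mid\nabla F(\bar x)\xi\in N_Q(\bar y)\}\tag{5.1}$$
*is essentially symmetric. In that case it is generated by self-adjoint members.*

**Proof.** Complete $F$ to a local diffeomorphism by appending $n-m$ affine components that vanish at $\bar x$, and replace $Q$ by $Q\times\{0\}$. This changes neither $f$ nor $C$, so we may assume $m=n$.

Proposition 2.2 now takes us from $f$ at $(\bar x,\bar v)$ to $\sigma_Q$ at $(0,\bar y)$, then to $\delta_Q$ at $(\bar y,0)$, and finally to $\delta_K$ at $(0,0)$, where $K$ is linearly isomorphic to $T_Q(\bar y)$. The polar of $T_Q(\bar y)$ is $N_Q(\bar y)$, which is linearly isomorphic to $C$. Thus $K$ is essentially symmetric exactly when $C$ is, and Theorem 1.2 applies. □

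**Corollary 5.2** (polyhedral functions). *For a polyhedral convex function $f$ and $\bar v\in\partial f(\bar x)$, the mapping $\partial^2_*f(\bar x|\bar v)$ is linearly generated if and only if the pointed part of $\{\xi\mid f'(\bar x;\xi)=\bar v\cdot\xi\}$ is generated by linearly independent vectors.*

**Proof.** Apply Theorem 5.1 with $f_0\equiv f(\bar x)$, $F(x)=x-\bar x$ and the polyhedron $Q=\partial f(\bar x)$. The cone in the statement is then (5.1).

It remains to see that a polyhedral cone is symmetric only if it is a linear image of an orthant, the converse being clear. The identity component of its automorphism group fixes every extreme ray, so it consists of positive diagonal matrices in a basis of extreme vectors. Transitivity then confines the interior of the cone to the positive orthant of that basis. □

**Counterexample 5.3** (failure in three dimensions). *Linear generation can fail for a norm on $\mathbb R^3$, and for a convex piecewise quadratic function on $\mathbb R^3$ with Lipschitz continuous gradient.*

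**Details.** For $f=\|\cdot\|_\infty$, $\bar x=0$ and $\bar v=(0,0,1)$, the critical cone is
$$K=\{\xi\mid \xi_3\ge\max(|\xi_1|,|\xi_2|)\}.$$
It is pointed with four extreme rays, so Corollary 5.2 applies. For the second claim take $\frac12\operatorname{dist}^2(\cdot,K)$ at the origin. The graph of its gradient $I-\Pi_K$ is the image of $\operatorname{gph}N_K$ under a linear isomorphism, and Theorem 1.2 applies. □

For reducible sets, the behavior at the zero normal decides whether linear generation holds for all normals.

**Theorem 5.4** (tangent cone test). *If a closed set $Q$ is $\mathcal C^2$-cone reducible at $\bar x$, the following are equivalent:*

(a) *$\partial^2_*\delta_Q(\bar x|0)$ is linearly generated.*

(b) *$\partial^2_*\delta_Q(\bar x|v)$ is generated by self-adjoint members for every $v\in N_Q(\bar x)$.*

(c) *$T_Q(\bar x)$ is essentially symmetric.*

**Proof.** By Proposition 2.2(b), we may take $Q$ to be a closed convex cone and $\bar x=0$. Then (a) and (c) are equivalent by Theorem 1.2, and (b) implies (a).

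Assume (c). By conjugacy, (b) concerns the indicator of the essentially symmetric cone $K=-Q^+$ at the pairs $(v,0)$ with $v\in K$. By Proposition 2.2(b) and Theorem 1.2, it suffices to reduce $K$ at each of its points to an essentially symmetric cone. We may discard the subspace factors and use the Jordan algebra of Section 4. The reduction is the usual Schur complement construction, cf. [1].

Write $v=\sum\lambda_ic_i$, and let $w=\sum w_ic_i$, with $w_i=\lambda_i^{-1/2}$ if $\lambda_i>0$ and $w_i=1$ otherwise. The automorphism $P(w)$ moves $v$ to an idempotent $c$. Let $V_1$, $V_{1/2}$ and $V_0$ be the eigenspaces of $x\mapsto c\circ x$. They decompose the space, and $V_1,V_0$ are subalgebras that annihilate each other [4, IV.1]. Define
$$\Theta(a+z+b)=P(e+z)(c+a+b),\qquad a\in V_1,\ z\in V_{1/2},\ b\in V_0.$$
This polynomial mapping has $\Theta(0)=c$. Its derivative at $0$ is the identity, because $2z\circ c=z$.

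For small $z$, $P(e+z)$ is an automorphism of $K$. For small $a$, the eigenvalues of $c+a$ in $V_1$ are positive, so $c+a+b\in K$ if and only if $b\in K\cap V_0$. Thus $\Theta^{-1}$ reduces $K$ at $c$ to
$$V_1+V_{1/2}+(K\cap V_0).$$
This cone is essentially symmetric, since $K\cap V_0$ is the cone of squares of $V_0$. □

In particular, the indicator of a polytope has linear generation at every point of its subgradient graph if and only if the polytope is simple. The indicators of the positive-semidefinite and second-order cones have it at every point. Among pointed solid cones in $\mathbb R^3$, it holds at $(0,0)$ only for those with triangular or elliptic cross-section.
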